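# The complexity of tight performance bounds for adaptive MPC with bounded parameter uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive model predictive control (MPC) refines its model in closed loop and is expected to outperform robust MPC. A priori bounds exist for particular schemes, but they do not say how much adaptation can achieve at best. This work determines the worst-case complexity of that question for linear systems with measured state, constant affine parameter uncertainty and deterministic controllers, the dimensions being part of the input. Without disturbances, and given a quadratically stabilizing gain and a bound on the known-parameter optimal cost, approximating the best guaranteed cost ratio is polynomial-time equivalent to deciding the full first-order theory of the reals. With bounded disturbances, deciding up to a margin whether some controller satisfies bounded polytopic constraints is EXPSPACE-complete, and EXPTIME-complete for one unknown parameter. Hence no polynomial-time method gives bounds that are tight within a constant factor for all plants, and this conclusion needs no complexity conjecture. An example with disturbances shows that the controller itself can require memory exponential in the number of parameters.

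## I. Introduction

Robust adaptive MPC enforces constraints for all parameters that agree with past data, and shrinks this set of parameters online [2]. Moreno-Mora, Beckenbach and Streif [1] bounded the infinite horizon (IH) cost of such a scheme a priori, in terms of the optimal cost for the true parameters. They proposed the bound as a first step toward quantifying the benefit of adaptation, and found the effect of the initial parameter set hard to assess.

Later work gave bounds for certainty-equivalence MPC that are consistent as the model error vanishes [3], and guarantees for economic and nonlinear adaptive MPC [4], [5]. Each of these concerns one scheme. The best bound over all schemes is the value of a minimax version of the dual control problem [6]. Explicit solutions of related minimax problems are known for special classes [7], [8].

Dual control is commonly called intractable because its dynamic program is large, but this does not exclude other methods. The lower bounds of [9] concern samples and regret rather than computation. The classical hardness results for robust control are NP-hardness results, or undecidability results for exact thresholds under time-varying parameters [10]. Complexity classifications under partial information are known for finite models [11]–[13], whose transitions are arbitrary rather than linear.

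This work classifies the problem for the linear systems of [1], [2], with deterministic controllers and worst-case guarantees.

1. In the disturbance-free setting of [1], approximating the best a priori bound is equivalent to deciding arbitrary sentences of real algebra (Thm. 1). This holds even if adaptation is promised to be either almost perfect or almost worthless. Every method of certifying bounds therefore needs superpolynomial effort on some plants.
2. With the bounded disturbances of [2], deciding constraint satisfaction up to a margin is EXPSPACE-complete, and EXPTIME-complete for one parameter (Thm. 2). The hard instances have an inverse-polynomial margin, so they do not depend on infinite precision.
3. With disturbances, keeping the peak of an output within a constant factor of the best possible can require exponential memory (Thm. 3).

To my knowledge, no unconditional computational lower bound was known for these problems. All the hard plants are nilpotent and easy to control once the parameters are known. They are artificial, and the results do not exclude good bounds for structured subclasses.

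Sec. II states the problems, Secs. III and IV treat the two settings, and Sec. V gives the memory example.

*Notation.* $[a]_i$ is entry $i$ of a vector, $\|x\|_S^2=x^\top Sx$, $\mathbb B$ is the unit ball of the maximum norm, and $\oplus$ is the Minkowski sum. The pulse $\delta_k$ equals $1$ for $k=0$ and $0$ otherwise. Problem data are rational, and their *size* is their bit length. Reductions are polynomial-time many-one reductions.

## II. Problem setup and preliminaries

Consider the system
$$x_{k+1}=f(x_k,u_k,\theta)+w_k,\qquad f(x,u,\theta)=A(\theta)x+B(\theta)u, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, a given $x_0$, and the constraint set $\mathbb Z=\{(x,u)\mid Fx+Gu\le\mathbf 1\}$.

**Assumption 1 (Uncertainty).** The matrices $A(\theta)$ and $B(\theta)$ are affine in the constant vector $\theta$, which lies in a known nonempty bounded polytope $\Theta\subset\mathbb R^p$.

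A *controller* $\pi$ is any sequence of maps $u_k=\pi_k(x_0,\dots,x_k)$. This includes every deterministic robust, adaptive or dual MPC scheme.

### A. Performance without disturbances

Let $w_k=0$ and $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. The closed-loop cost is $J^\pi_\infty(\theta)=\sum_{k\ge0}\ell(x_k,u_k)$, set to $\infty$ if a constraint is violated. Its infimum over input sequences for known $\theta$ is $V_\infty(\theta)$. The best a priori factor is
$$\alpha^*=\inf_\pi\ \sup_{\theta\in\Theta}\ J^\pi_\infty(\theta)/V_\infty(\theta).$$

**Assumption 2.** It holds that $x_0\ne0$, and the data include $K$, $P\succ0$ and $\bar V$ such that, for all $\theta\in\Theta$, $V_\infty(\theta)\le\bar V$ and
$$(A(\theta)+B(\theta)K)^\top P(A(\theta)+B(\theta)K)+Q+K^\top RK\preceq P. \tag{2}$$

These properties are promised and need not be verified. Condition (2) is the terminal cost condition of [1].

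**Problem BOUND.** Given such data and rationals $1\le\alpha<\alpha'$, answer yes if $\alpha^*\le\alpha$ and no if $\alpha^*\ge\alpha'$.

### B. Constraint satisfaction with disturbances

Let $\mathbb Z$ be bounded and let $\mathbb W$ be a nonempty bounded polytope. A controller is *$(\mathbb W,\mathbb Z)$-safe* if $(x_k,u_k)\in\mathbb Z$ for all $k$, all $\theta\in\Theta$ and all disturbance sequences in $\mathbb W$. Persistent disturbances generally make the IH cost infinite. Performance is therefore measured by the peak of an output, and a bound on this peak is one more constraint.

**Problem SAFE.** Given such data and a margin $\varepsilon\in(0,1]$, answer yes if some controller is $(\mathbb W\oplus\varepsilon\mathbb B,\mathbb Z)$-safe, and no if no controller is $(\mathbb W,\mathbb Z\oplus\varepsilon\mathbb B)$-safe.

In both problems, either answer is allowed when neither case applies.

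### C. Results from complexity theory

$\mathrm{Th}(\mathbb R)$ is the problem of deciding first-order sentences over $(\mathbb R,+,\cdot,<,0,1)$, with any number of quantifier alternations. It is decidable [14]. EXPTIME and EXPSPACE allow time and space $2^{\mathrm{poly}}$, respectively. The following facts are used.

- **(F1)** [15] There is $c>0$ such that every nondeterministic algorithm accepting exactly the true sentences needs at least $2^{cN}$ steps on infinitely many of them, where $N$ is the length of the sentence.
- **(F2)** [16] Alternating polynomial space equals EXPTIME, and alternating exponential time equals EXPSPACE.
- **(F3)** By the hierarchy theorems, P $\ne$ EXPTIME and PSPACE $\ne$ EXPSPACE.

A *quadratic game* is a sentence
$$\forall a_1\,\exists z_1\cdots\forall a_q\,\exists z_q:\quad g(a,z)=0, \tag{3}$$
where all variables range over $[0,1]$ and $g$ is a vector of rational polynomials of degree at most two.

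**Lemma 1.** Every sentence can be converted in polynomial time into a quadratic game with the same truth value.

Normal forms of this kind appear in [17] for a fixed number of alternations and in [18] for an unbounded number. The appendix proves the version needed here.

## III. Closed-loop IH performance bound

This section first reduces BOUND to $\mathrm{Th}(\mathbb R)$ and then gives the converse reduction. The first step rests on the fact that a run may be very long but has at most $p$ informative steps.

**Proposition 1.** Under Assumptions 1 and 2, BOUND reduces to $\mathrm{Th}(\mathbb R)$.

*Proof.* Let $\beta=(\alpha+\alpha')/2$. Choose a rational $\epsilon\in(0,1)$ with $(1+\epsilon)\alpha<\beta$ and $(1+\epsilon)\beta<\alpha'$. Since the origin is interior to $\mathbb Z$, one can compute $\eta,\eta'>0$ of polynomial size with $\eta'\le\epsilon\|x_0\|_Q^2$ and
$$\|x\|_Q^2\le\eta\ \Longrightarrow\ \|x\|_P^2\le\eta'\ \Longrightarrow\ (x,Kx)\in\mathbb Z.$$
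Let $\mathbb T=\{x\mid\|x\|_Q^2\le\eta\}$. As $P\succeq Q$, it holds that $x_0\notin\mathbb T$.

Define $\tilde J^\pi$ and $\tilde V$ like $J_\infty^\pi$ and $V_\infty$, but stop each run when it first reaches $\mathbb T$. Stopping does not increase the cost. Conversely, by (2), continuing a stopped run with $u=Kx$ is feasible and adds at most $\eta'$, which multiplies its cost by at most $1+\epsilon$. Hence $\tilde V\le V_\infty\le(1+\epsilon)\tilde V$, and the statement
$$\exists\pi\ \forall\theta\in\Theta:\quad\tilde J^\pi(\theta)\le\beta\tilde V(\theta) \tag{4}$$
is true for yes-instances and false for no-instances. Every step before stopping costs more than $\eta$. Runs of cost at most $\beta\bar V$ therefore have at most $2^\tau$ steps, for a computable $\tau$ that is polynomial in the size.

It remains to express (4) by a short sentence. For a list $\mathcal D$ of transitions $(x,u,x^+)$, let $\Theta(\mathcal D)$ be the set of parameters in $\Theta$ consistent with it. Call a step *silent* if $f(x,u,\cdot)$ is constant on the current set of consistent parameters. A silent step leaves this set unchanged. Any other step lowers its dimension, whatever the outcome. So a run has at most $p$ steps that are not silent.

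Write $\xi=(x,\kappa)$ for a state together with the cost accumulated so far. For $S=\Theta(\mathcal D)$ or $S=\{\theta\}$, let $\mathrm{Path}_0^S(\xi,\xi')$ state that either $\xi'=\xi$, or $x\notin\mathbb T$ and there is a $u$ with
$$(x,u)\in\mathbb Z,\qquad\kappa'=\kappa+\ell(x,u),\qquad x'=f(x,u,\theta)\ \text{ for all }\theta\in S.$$
Using the doubling device of [15], let $\mathrm{Path}^S_{i+1}(\xi,\xi')$ be
$$\exists\mu\,\forall\zeta,\zeta':\quad(\zeta,\zeta')\in\{(\xi,\mu),(\mu,\xi')\}\ \Rightarrow\ \mathrm{Path}^S_i(\zeta,\zeta').$$
Then $\mathrm{Path}_\tau^S$ has polynomial length and describes up to $2^\tau$ silent steps.

Let $\mathrm{End}(\xi,\mathcal D)$ state that $x\in\mathbb T$, and that $\kappa\le\beta\kappa'$ whenever $\theta\in\Theta(\mathcal D)$, $x'\in\mathbb T$ and $\mathrm{Path}^{\{\theta\}}_\tau((x_0,0),(x',\kappa'))$. By the choice of $\tau$, the second condition says that $\kappa\le\beta\tilde V(\theta)$ on $\Theta(\mathcal D)$.

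Finally, let $\mathrm{Win}_{-1}$ be false. Let $\mathrm{Win}_j(\xi,\mathcal D)$ state that there is a $\xi'$ with $\mathrm{Path}_\tau^{\Theta(\mathcal D)}(\xi,\xi')$ for which one of the following holds:

- $\mathrm{End}(\xi',\mathcal D)$;
- $x'\notin\mathbb T$, and for some $u$ with $(x',u)\in\mathbb Z$ and all $x^+\in f(x',u,\Theta(\mathcal D))$,
$$\mathrm{Win}_{j-1}\big((x^+,\kappa'+\ell(x',u)),\ \mathcal D\cup\{(x',u,x^+)\}\big).$$

Each level contains one copy of the previous level, so $\mathrm{Win}_p((x_0,0),\emptyset)$ has polynomial length. If it is true, choosing witnesses as functions of $(j,\xi,\mathcal D)$ defines a controller satisfying (4). If (4) is true, witnesses are obtained by following $\pi$ until it stops or makes its next step that is not silent. ∎

In the converse direction the plant acts as a referee for (3). The inputs are the universal moves and the parameters are the existential moves. One further parameter is revealed in time exactly when a test of the play fails.

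**Proposition 2.** From a quadratic game and an integer $M\ge2$ in binary, one can compute in polynomial time a disturbance-free plant satisfying Assumptions 1 and 2 with $K=0$. It has one input, known $B$, strictly lower triangular $A(\theta)$, a box $\Theta$ and no constraints. For all $\theta$, it holds that $1\le V_\infty(\theta)\le1+\frac1{2M}$, and the input $u\equiv0$ costs at most $1+M^2+\frac1{2M}$. Moreover:

(a) If the game is false, some controller has $J_\infty^\pi(\theta)\le1+\frac1M$ for all $\theta$.

(b) If the game is true, every controller has $J^\pi_\infty(\theta)\ge1+M^2$ for some $\theta$.

*Proof.* Let $\lambda=1/(2qM^2)$. Round $j\in\{1,\dots,q\}$ has four parameters $a_j,z_j,b_j^+,b_j^-\in[0,1]$. Collect all of them in a vector $\vartheta$, and let $j(i)$ be the round of $[\vartheta]_i$. The *test vector* consists of $g(a,z)$ and, for every $j$, the entries
$$b_j^+(1-a_j),\qquad b_j^-a_j,\qquad u_{j-1}-\lambda a_j-b_j^++b_j^-. \tag{5}$$
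If $|u_{j-1}|\le1$, the entries (5) can be made zero: clip $u_{j-1}/\lambda$ to $[0,1]$ to obtain $a_j$, and put the excess into $b_j^+$ or $b_j^-$. If $u_{j-1}\in[0,\lambda]$, they vanish only when $a_j=u_{j-1}/\lambda$, because $b_j^+>0$ would give $u_{j-1}>\lambda$ and $b_j^->0$ would give $u_{j-1}<0$.

Write the test vector as $E(u_0,\dots,u_{q-1})^\top+\rho(\vartheta)$. Each row of $E$ is zero or a unit vector, and $\rho$ has degree at most two. Add a parameter $\phi\in[-1,1]$ and parameter vectors $\chi_0,\dots,\chi_q\in\mathbb B$. The plant is
$$\begin{aligned}
\xi^i_{k+1}&=[\vartheta]_i\,\delta_{k+1-j(i)},\\
r_{k+1}&=E(u_{k-q},\dots,u_{k-1})^\top+\rho(\vartheta)\,\delta_{k-q},\\
s_{k+1}&=\phi\,r_k+\textstyle\sum_{l=0}^q\chi_l\,\delta_{k-l},\\
y_{k+1}&=M(u_k-\phi\,\delta_{k-q-2}).
\end{aligned} \tag{6}$$
The pulse $\delta_k$ is a state with initial value $1$ and zero dynamics. Delayed values of $\delta$, $u$ and $\xi^i$ are stored in shift registers. Set $y_0=1$ and all other initial values to zero.

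Since $\xi^i_k=[\vartheta]_i\delta_{k-j(i)}$, a quadratic term $[\vartheta]_{i'}[\vartheta]_i\delta_{k-q}$ is realized as $[\vartheta]_{i'}\xi^i_{k-q+j(i)}$. Thus (6) has the form (1), with known $B$ and an affine, strictly lower triangular $A(\theta)$. The parameters of round $j$ first appear in $x_j$, after $u_{j-1}$ has been chosen. The state $r_{q+1}$ is the test vector, and
$$s_{k+1}=\phi r_k+\chi_k\quad(k\le q),\qquad s_{q+2}=\phi\,r_{q+1}. \tag{7}$$

Give $y$ the weight $1$, and give the input and all other states a weight $\varrho\le1$. Choose $\varrho$ so that these other terms contribute at most $\frac1{2M}$ in total whenever $|u_k|\le1$ for all $k$ and $u_k=0$ for $k>q+2$. By nilpotency, such a $\varrho$ of polynomial size can be computed. The input $u_k=\phi\delta_{k-q-2}$ and the value $y_0=1$ give the bounds on $V_\infty$. The bound for $u\equiv0$ is immediate.

For Assumption 2, let $\bar a\ge1$ bound the entries of $A(\theta)$ in absolute value. Put $t=1/(2n\bar a)$ and $T=\mathrm{diag}(t,\dots,t^n)$. The entries of $TA(\theta)T^{-1}$ are at most $1/(2n)$ in absolute value, so its spectral norm is at most $1/2$. Hence $K=0$, $P=2t^{-2n}T^2$ and $\bar V=2$ are valid.

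(a) The universal player has a winning strategy. Apply $u_{j-1}=\lambda\hat a_j$, where $\hat a_j$ is its reply to the observed $z_1,\dots,z_{j-1}$. If $r_{q+1}$ were zero, (5) would give $a=\hat a$ and then $g(\hat a,z)=0$, which the strategy prevents. So $r_{q+1}\ne0$, and (7) determines $\phi$ at time $q+2$. Apply $u_{q+2}=\phi$, and zero at all remaining times. The cost is at most $1+qM^2\lambda^2+\frac1{2M}\le1+\frac1M$.

(b) Fix a controller and $\phi\in\{\pm1\}$, and choose the other parameters in the order in which they first affect the state. Given $|u_{j-1}|\le1$, make (5) vanish and take $z_j$ from a winning strategy of the existential player. For $k\le q$, every entry of $r_k$ is zero or a past input, so $\chi_k=-\phi r_k$ is admissible and gives $s_{k+1}=0$.

If the controller applies $|u_k|>1$ at some time $k\le q+1$, then $|y_{k+1}|>M$, whatever the remaining parameters are. Otherwise $r_{q+1}=0$, and $x_0,\dots,x_{q+2}$ are the same for both signs of $\phi$. So is $u_{q+2}$, and $|y_{q+3}|\ge M$ for one of the signs. In both cases the cost is at least $1+M^2$. ∎

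The two propositions give the first main result.

**Theorem 1.** Under Assumptions 1 and 2, BOUND and $\mathrm{Th}(\mathbb R)$ reduce to each other. For every integer $M\ge2$, this remains true for $\alpha=1+1/M$, $\alpha'=M$ and the plants of Prop. 2.

*Proof.* One direction is Prop. 1. For the other, apply Lemma 1 to the negation of a given sentence and then apply Prop. 2. A true sentence gives $\alpha^*\le1+1/M$. A false one gives $\alpha^*\ge(1+M^2)/(1+\frac1{2M})\ge M$. ∎

**Corollary 1.** Fix $M\ge2$. There is $\omega>0$ with the following property. Every nondeterministic algorithm that accepts a plant of Prop. 2 only if $\alpha^*<M$ fails to accept, within $2^{N^\omega}$ steps, infinitely many such plants with $\alpha^*\le1+1/M$. Here $N$ is the size of the plant.

*Proof.* For small $\omega$, the reduction maps a sentence of length $N'$ to a plant with $N^\omega\le\sqrt{N'}$. An algorithm with only finitely many exceptions could be patched by a table and would contradict (F1). ∎

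Nondeterminism includes guessing a Lyapunov function, a tube or any other certificate. So no class of polynomial-size certificates that can be checked in polynomial time is tight within a constant factor. Since $V_\infty$ is close to $1$ on the hard plants, the additive terms used in [1] do not change this.

**Remark 1.** Adding a sufficiently large box constraint leaves Prop. 2 valid. The box $\{x\mid\|Tx\|_\infty\le\|Tx_0\|_\infty\}$ is robustly invariant for $K=0$, so the tube MPC of [1] is then feasible on the hard plants.

**Remark 2.** Part (b) uses exact cancellation against a deterministic controller. For each fixed $\theta$, a small random dither reveals $\phi$ in (6) almost surely. The construction in the next section does not have this weakness.

## IV. Bounded disturbances

With disturbances, the set of consistent parameters can shrink many times without losing dimension. An upper bound on the complexity is again derived first. The recursion over shrinking sets is the one used for finite models in [13].

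**Proposition 3.** SAFE can be solved in exponential space, and in exponential time if $p=1$.

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant of $f$ in the maximum norm on $(\mathbb Z\oplus\mathbb B)\times(\Theta\oplus\mathbb B)$. Take grids with a mesh $h\le\varepsilon/(3\Lambda)$ of polynomial size, such that $x_0$ is a grid point. Let $\Theta_h$ be the set of grid points within distance $h$ of $\Theta$.

Consider the following finite game, started at $(x_0,\Theta_h)$. At $(\bar x,S)$, the controller picks a grid input with $(\bar x,\bar u)\in\mathbb Z\oplus h\mathbb B$, and loses if there is none. The opponent picks a grid state $\bar x^+$ such that
$$S^+=\{\bar\theta\in S\mid\bar x^+-f(\bar x,\bar u,\bar\theta)\in\mathbb W\oplus2\Lambda h\mathbb B\}$$
is nonempty. Play continues from $(\bar x^+,S^+)$.

Suppose the controller can avoid losing. Apply its strategy to the plant, rounding the measured states. The rounding of the true parameter stays in $S$, because rounding changes each residual by at most $h+\Lambda h$. Hence $(x_k,u_k)\in\mathbb Z\oplus2h\mathbb B$ for all $k$, and the instance is not a no-instance.

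Conversely, let $\pi$ be $(\mathbb W\oplus\varepsilon\mathbb B,\mathbb Z)$-safe. Feed it the grid states and round its inputs. At any stage, pick $\theta\in\Theta$ within $h$ of a point of the current $S$. By induction, the grid states and the unrounded inputs form a closed-loop trajectory for $\theta$ with disturbances in $\mathbb W\oplus3\Lambda h\mathbb B$. The next pair therefore lies in $\mathbb Z$, and its rounding is a legal move.

It thus suffices to solve the finite game. For fixed $S$, the winning states are a greatest fixed point over exponentially many grid states, given the answers for proper subsets of $S$. Compute those answers recursively when needed. The recursion has depth at most $|\Theta_h|$ and each level uses exponential space. For $p=1$, convexity makes every reachable $S$ a grid interval, so the whole game has exponential size. ∎

The matching lower bound uses the set of consistent parameters as a write-once memory with exponentially many cells. It is convenient to describe this first as a game between two players, Controller and Nature.

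An *assertion game* has positions $c\in\{\pm1\}^d$, a start $c^0$ and a formula $\Phi(c,c')$ in conjunctive normal form, with $+1$ meaning true. In each round, Controller names a bit $b$, and Nature moves to some $c'$ with $\Phi(c,c')$ and $[c']_3=b$. A position is a *goal* if $[c]_2=1$. One further block of $L\ge0$ coordinates is denoted by $v(c)$, and the sum of another block of $L$ coordinates by $t(c)$. The position *asserts* that
$$v(c)^\top\vartheta\le t(c).$$
Three conventions are imposed.

- $\Phi$ contains the clause $[c']_1$ and all clauses $[c']_i\vee\neg[c']_i$.
- The start is not a goal, satisfies $\Phi(c^0,c^0)$ and makes the trivial assertion $t(c^0)=L$.
- For either bit, a goal has a successor that is a goal with the same assertion.

A finite play is *exact* if all its assertions hold for one $\vartheta\in\{\pm1\}^L$. It is *plausible* if they hold up to an error of $1/2$ for one $\vartheta\in[-1,1]^L$. *Nature wins* if it can force an exact play ending in a goal. *Controller wins* if it has a strategy under which no plausible play ends in a goal.

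**Lemma 2.** Distinguishing games that Controller wins from games that Nature wins is EXPSPACE-hard. For $L=0$ it is EXPTIME-hard.

*Proof.* Any rule for moves that is checkable in polynomial time can be written as $\Phi$, by including the gate values of a checking circuit in $c'$. The conventions are met by allowing Nature to idle at the start and at goals, where the named bit has no effect. Both classes are closed under complement, so it suffices to let Nature win on accepted inputs and Controller on rejected ones.

For $L=0$, take as positions the configurations of an alternating polynomial-space machine. Controller resolves universal choices, Nature resolves existential ones, and the accepting configurations are the goals. Then (F2) applies.

For general $L$, take an alternating exponential-time machine. List its choice bits in temporal order, followed by the variables of its Cook–Levin formula. This gives a string of variables $X_i$, $i\in\{\pm1\}^l$, with $l$ polynomial, and exponentially many clauses of three literals. Each clause is computable from its index in polynomial time. Controller owns the universal choice bits and Nature owns the rest. The machine accepts exactly when Nature can ensure that all clauses hold as the owners fill in the string from left to right.

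Let $L=l+1$. In a first phase, a counter runs through the addresses $i$, the owner chooses $X_i$, and the position asserts
$$(i,-X_i)^\top\vartheta\le L-2. \tag{8}$$
This excludes exactly one vertex of the cube, namely $(i,-X_i)$. In a second phase, Controller spells out the index of a clause. Nature selects one of its literals, say "$X_i=b$", and moves to a goal that asserts
$$-(i,b)^\top\vartheta\le-L. \tag{9}$$
All other assertions are trivial. Positions store only the counter, the clause index and the current choices, so $d$ is polynomial.

If the selected literal is true, the vertex $\vartheta=(i,X_i)$ satisfies every assertion, and the play is exact. If it is false, (8) and (9) contradict each other even with errors of $1/2$, and the play is not plausible. So Nature wins if the machine accepts. Otherwise Controller wins by forcing a violated clause and naming it. ∎

**Proposition 4.** From an assertion game and an integer $M\ge2$, one can compute in polynomial time an instance of SAFE with $p=L+1$ and $\varepsilon=(16Mp)^{-2}$. Its matrix $A(\theta)$ is strictly lower triangular, $\Theta$ and $\mathbb W$ are boxes, and $\mathbb Z=\mathbb Z_0\cap\{|y|\le1\}$ for one state $y$. Say that a controller *fails* if, for some $\theta$ and some disturbances in $\mathbb W$, it leaves $\mathbb Z_0\oplus\varepsilon\mathbb B$ or reaches $|y_k|\ge M$.

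(a) If Controller wins, some controller is $(\mathbb W\oplus\varepsilon\mathbb B,\mathbb Z)$-safe.

(b) If Nature wins, every controller fails.

*Proof.* Let $\theta=(\vartheta,\phi)\in[-1,1]^{L+1}$ and $\gamma=1/(8Mp)$, so that $\varepsilon=\gamma^2/4$. The inputs are $u^{\rm b}$, $u^{\rm y}$ and one input $u^C$ for each clause $C$ of $\Phi$. The plant is given below. Each $w$ is a separate disturbance component with the indicated range.
$$\begin{aligned}
c^+&=w,&&w\in\mathbb B,\\
\bar c^+&=c,\\
e^+&=\tfrac32u^{\rm b}+w,&&|w|\le1,\\
r^+&=v(c)^\top\vartheta-t(c)+w,&&0\le w\le2L,\\
o^+&=\tfrac12([\bar c]_1+[\bar c]_2),\\
s^+&=\phi\cdot\big(e-[c]_3,\ r,\ (u^C)_C\big)+w,\quad&&w\in4\varepsilon\mathbb B,\\
y^+&=M(u^{\rm y}-\phi\,o)+w,&&|w|\le\tfrac12.
\end{aligned} \tag{10}$$
Initially $c=\bar c=c^0$, $e=[c^0]_3$, and the other states are zero. The *value* of a literal is the corresponding coordinate of $(\bar c,c)$, with its sign reversed if the literal is negated. The set $\mathbb Z_0$ is defined by $|u^{\rm b}|\le1$, by the bound $10p$ on the magnitude of every variable except $y$, and by
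$$|u^C|+\text{value}(\sigma)\le1+2\varepsilon\qquad\text{for each clause }C\text{ and each literal }\sigma\text{ of }C. \tag{11}$$
Thus $\phi$ can be probed effectively through $u^C$ only when $C$ is violated.

(a) Every equation now carries an extra error of at most $\varepsilon$. Call a time *clean* if each clause has a literal of value at least $1-\gamma$, $|e-[c]_3|\le\gamma$ and $|r|\le\gamma$. Time $0$ is clean. Let $k^*\le\infty$ be the first time that is not, and let $\hat c_k=\mathrm{sign}(c_k)$. The controller acts as follows, with all unspecified inputs equal to zero.

- For $k<k^*$, $u_k^{\rm b}$ is the bit that the winning strategy names after $\hat c_0,\dots,\hat c_k$.
- At $k^*$, it applies $u^C=\gamma$ for every clause whose literals all have values below $1-\gamma$. Some known factor of $\phi$ in the equation for $s$ then has magnitude at least $\gamma$. Hence $s_{k^*+1}$ yields $\hat\phi\in[-1,1]$ with $|\hat\phi-\phi|\le5\varepsilon/\gamma=5\gamma/4$.
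- For $k>k^*$, it applies $u_k^{\rm y}=\hat\phi\,o_k$.

All literal values are at most $1+2\varepsilon$, so (11) holds. The other bounds in $\mathbb Z_0$ follow directly from (10), as does $|o_k|\le2$. It remains to bound $y$.

For $1\le k<k^*$, the clauses $[c']_i\vee\neg[c']_i$ give $\|c_k-\hat c_k\|_\infty\le\gamma$. Moreover $\mathrm{sign}(\bar c_k)=\hat c_{k-1}$, and each clause has a positive literal, so $\Phi(\hat c_{k-1},\hat c_k)$ holds. From $u_{k-1}^{\rm b}e_k\ge\frac12-\varepsilon>\gamma$ it follows that $[\hat c_k]_3=u^{\rm b}_{k-1}$. The rounded positions thus form a play that follows the strategy.

For $k\ge0$ with $k+1<k^*$, the bound $r_{k+1}\le\gamma$ gives
$$v(\hat c_k)^\top\vartheta-t(\hat c_k)\le\gamma+\varepsilon+2L\gamma\le\tfrac12.$$
The play up to $\hat c_k$ is therefore plausible, so $\hat c_k$ is not a goal. Its first two coordinates are $1$ and $-1$, which gives $|o_{k+2}|\le\gamma+2\varepsilon$. Together with $o_0=0$ and $|o_1|\le\varepsilon$, this shows $|o_k|\le3\gamma$ for all $k\le k^*$.

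For $k>k^*$, it holds that $|u_k^{\rm y}-\phi o_k|\le2\cdot5\gamma/4\le3\gamma$. Hence, at all times,
$$|y_{k+1}|\le3M\gamma+\tfrac12+\varepsilon\le1.$$

(b) Fix a controller and read $\mathrm{sign}(u_k^{\rm b})$ as its bit, with $\mathrm{sign}(0)=1$. Given Nature's moves, present it with the following *staged* states:

- $c_k$ and $\bar c_k$ are the current and previous positions;
- $e_k=[c_k]_3$, $r_k=0$ and $s_k=0$;
- $o_k$ follows (10);
- while $o_k=0$, $y_{k+1}$ is an integer nearest to $Mu_k^{\rm y}$.

While the controller stays in $\mathbb Z_0\oplus\varepsilon\mathbb B$, it has $|\frac32u^{\rm b}|\le2$. It also has $|u^C|\le4\varepsilon$, since every clause has a literal of value $1$. If the play is exact with vertex $\vartheta$, then $-2L\le v(c_k)^\top\vartheta-t(c_k)\le0$. The staged states are then a trajectory of (10) with disturbances in $\mathbb W$, both for $(\vartheta,1)$ and for $(\vartheta,-1)$.

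Let Nature reach its first goal at time $k_0$ by an exact play, and then remain at goals with the same assertion. Unless the controller has already failed, the staged states up to time $k_0+2$ are a trajectory for both signs of $\phi$, and $o_{k_0+2}=1$. With zero disturbance in the next step, one of the signs gives $|y_{k_0+3}|\ge M$. ∎

This leads to the second main result.

**Theorem 2.** Under Assumption 1, SAFE is EXPSPACE-complete, and it is EXPTIME-complete for $p=1$. For every integer $M\ge2$, hardness holds for nilpotent plants with margin $\varepsilon=(16Mp)^{-2}$. It also holds if, in the no-instances, no controller can keep $|y|<M$ within the other constraints relaxed by $\varepsilon$, whereas $|y|\le1$ is required.

*Proof.* Membership is Prop. 3. Hardness follows from Lemma 2 and Prop. 4, since a controller that fails is not $(\mathbb W,\mathbb Z\oplus\varepsilon\mathbb B)$-safe. ∎

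By (F3), SAFE has no polynomial-time algorithm, even for one parameter and a fixed margin. In general it has no polynomial-space algorithm. The latter statement rules out, for instance, any test that runs through the vertices of $\Theta$ and solves polynomial-size mixed-integer programs to global optimality.

The difficulty is due to adaptation alone. In (10), the input $u=0$ always achieves $|y|\le M+1$, and for known parameters $u^{\rm y}=\phi o$ achieves $|y|\le1$.

**Remark 3.** Randomization does not restore safety in Prop. 4(b) if the disturbance may depend on the current input. The staged run is defined without reference to $\theta$. For every random seed, it is a failing run for at least one of the $2^p$ vertices of $\Theta$. Some fixed vertex therefore causes failure with probability at least $2^{-p}$, which is $1/2$ for $p=1$.

## V. Example

Practical schemes keep a point estimate and a parameter set of bounded complexity [2]. The following example shows what this can cost. A controller has *$\nu$ bits of memory* if $(u_k,\mu_{k+1})=\pi_k(x_k,\mu_k)$ with $\mu_k\in\{0,1\}^\nu$ and a fixed $\mu_0$. The maps $\pi_k$ are arbitrary, so computation is unrestricted.

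Let $l=p-2$ and $L=l+1$, and consider this assertion game. Nature chooses all bits $X_i$, $i\in\{\pm1\}^l$, and makes the assertions (8). It then displays an address $i$. Controller names a bit $b$, and the only available move is to a goal asserting (9). The number $d$ of coordinates is polynomial in $p$.

**Theorem 3.** Fix an integer $M\ge2$. For all sufficiently large $p$, the plant (10) of this game has size polynomial in $p$ and admits a $(\mathbb W\oplus\varepsilon\mathbb B,\mathbb Z)$-safe controller, which keeps $|y|\le1$. Every deterministic controller with at most $2^{p-3}$ bits of memory fails in the sense of Prop. 4.

*Proof.* Controller wins by naming $b=-X_i$, so Prop. 4(a) gives the first claim.

Suppose a controller with $\nu$ bits does not fail. Run it on the staged states for each of the $2^{2^l}$ strings $X$. All these plays are exact, so at the end of the first phase $y$ is an integer with $|y|<M$. The staged state at that time takes at most $2M\cdot4^d$ values. If
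$$\nu<2^l-2d-\log_2(2M),$$
then two different strings lead to the same state and the same memory. Let Nature display an address $i$ at which they differ. The controller names the same bit $b$ in both runs, and in one of them $b=X_i$. That play is exact and ends in a goal, so the controller fails by the proof of Prop. 4(b). For large $p$, the displayed inequality holds whenever $\nu\le2^{p-3}=2^{l-1}$. ∎

In particular, every deterministic scheme that stores polynomially many numbers of polynomial bit length loses a factor $M$ on these plants or violates the other constraints. This is so whether the numbers are estimates, facets of a parameter set or past measurements.

## VI. Conclusion

The best guarantee that adaptation can provide for a linear system with bounded parameter uncertainty is computable up to any tolerance, under the assumptions of Sec. II. Without disturbances, this computation is as hard as the first-order theory of the reals. With disturbances it is EXPSPACE-complete, and the controller may need exponential memory. A general and efficiently computable a priori bound must therefore be conservative by an unbounded factor on some plants. Tight and tractable bounds require structure beyond affine uncertainty and quadratic stabilizability. The complexity of the disturbance-free problem for randomized controllers and expected cost remains open.

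## Appendix

*Proof of Lemma 1.* The use of a Łojasiewicz inequality follows [17], and the short formulas for large powers follow [15], [19].

Say that a set has *format* at most $D$ if it has a quantifier-free description by at most $D$ integer polynomials whose degrees and coefficient bit lengths are at most $D$. The format of a function is that of its graph. By [14, Thm. 14.16], eliminating one quantifier from a description of format $D\ge2$ in $n'$ variables gives format $D^{O(n')}$, with an absolute implied constant.

*Step 1: compact ranges.* Write the sentence in prenex form with atoms $X=1$, $X+Y=Z$, $XY=Z$ and $X>0$. Replace each variable by $\psi(x)$ with $x\in[0,1]$, where $\psi(x)=(2x-1)/(x(1-x))$ on $(0,1)$ and $\psi(0)=\psi(1)=0$. The map $\psi$ is onto $\mathbb R$, and each atom becomes a quantifier-free formula of bounded size.

After negations are removed, the matrix is a monotone combination of conditions $\varphi\ge0$ and $\varphi>0$. It holds exactly when, for some $\epsilon_0\in(0,1]$, it holds with each $\varphi>0$ replaced by $\varphi\ge\epsilon_0$. So it defines a set
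$$S_0=\{x\mid\exists\epsilon_0\in(0,1]:\ h_0(x,\epsilon_0)\le0\},$$
where $h_0$ is built by minima and maxima from integer polynomials of bounded size.

Add dummy variables so that the prefix is $\forall x_n\exists x_{n-1}\cdots\forall x_2\exists x_1$, $n$ is a power of two, and $h_0$ has format at most $D_0=2^n$. Let $S_j$ be the set of $(x_{j+1},\dots,x_n)$ for which no $x_j$ gives a point of $S_{j-1}$. The condition defining $S_n$ has no free variables and is the given sentence.

*Step 2: removing the open conditions.* Define the continuous functions
$$h_j(x_{j+1},\dots,x_n,\epsilon_j)=\max_{x_j,\epsilon_{j-1}\in[0,1]}\Big[\epsilon_j\,\epsilon_{j-1}^{N_j}-h_{j-1}(x_j,\dots,x_n,\epsilon_{j-1})\Big].$$
The graphs of $\min_{x_j}h_{j-1}$ and of $h_j$ are defined from the graph of $h_{j-1}$ with boundedly many quantifiers. Hence there is an absolute integer $c$ such that, with $N_j=D_{j-1}^{n^c}$ and $D_j=N_j^{n^c}$, these functions have formats at most $N_j$ and $D_j$, respectively. Each $N_j$ with $j\le n+1$ equals $2^{2^{k_j}}$ for an integer $k_j=O(n\log n)$.

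I claim that $S_j$ is defined by $\exists\epsilon_j\in(0,1]:h_j\le0$. Fix $x_{j+1},\dots,x_n$ and let $H(t)=\min_{x_j}h_{j-1}(x_j,\dots,x_n,t)$. By induction, membership in $S_j$ means that $H>0$ on $(0,1]$. The condition $h_j\le0$ means that $H(t)\ge\epsilon_jt^{N_j}$ on $[0,1]$, and for $\epsilon_j>0$ this implies membership.

Conversely, let $H>0$ on $(0,1]$. The graph of $H$ has empty interior, so each of its points is a zero of a nonzero polynomial in its description. By semialgebraicity, one such polynomial vanishes on the graph over an interval $(0,t_0)$. Dividing it by a power of its second variable gives
$$p_0(t)+H(t)\,p_1(t,H(t))=0\quad\text{on }(0,t_0),$$
with $p_0\ne0$ of degree at most $N_j$. Since $p_1(t,H(t))$ is bounded, $H(t)/t^{N_j}$ is bounded away from zero near $0$. By continuity the same holds on $(0,1]$, and $H(0)\ge0$. This proves the claim.

The function $h_n$ is nondecreasing, so $\{\epsilon_n\in[0,1]\mid h_n\le0\}$ is empty or an interval $[0,\epsilon^*]$. For $c$ large enough, it has format at most $N_{n+1}$. If $\epsilon^*>0$, it is a root of a nonzero integer polynomial with coefficients below $2^{N_{n+1}}$ in absolute value, so Cauchy's bound gives $\epsilon^*\ge2^{-N_{n+1}}$. One may therefore fix $\epsilon_n=(1/2)^{N_{n+1}}$. Unfolding the maxima, the sentence is equivalent to
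$$\forall x_n,\epsilon_{n-1}\ \exists x_{n-1},\epsilon_{n-2}\cdots\exists x_1,\epsilon_0:\quad h_0(x,\epsilon_0)+\sum_{j=1}^n(-1)^j\epsilon_j\,\epsilon_{j-1}^{N_j}\le0, \tag{12}$$
with all variables in $[0,1]$.

*Step 3: quadratic equations.* Let $\mathrm{Pow}_0(s,t)$ be the equation $t=s^2$. Let $\mathrm{Pow}_{k+1}(s,t)$ be
$$\begin{aligned}\exists\mu\,\forall a\,\exists\sigma,\zeta,s',t':\quad&\sigma^2=\sigma,\quad2a=\sigma+\zeta,\quad s'=s+\sigma(\mu-s),\\&t'=\mu+\sigma(t-\mu),\quad\mathrm{Pow}_k(s',t'),\end{aligned}$$
again over $[0,1]$. The first two equations are solvable for every $a$, and they force $\sigma=a$ for $a\in\{0,1\}$. The formula thus states that $\mathrm{Pow}_k(s,\mu)$ and $\mathrm{Pow}_k(\mu,t)$ hold for some $\mu$. Hence $\mathrm{Pow}_k(s,t)$ expresses $t=s^{2^{2^k}}$ with $O(k)$ quadratic equations.

Replace $\epsilon_n$ and each large power in (12) by an innermost existential variable defined in this way. The remaining expression has polynomial size and intermediate values with known bounds. Introduce a rescaled existential variable for each of these values. Express $\mu=\max(s,t)$ by $(\mu-s)(\mu-t)=0$, $\mu\ge s$ and $\mu\ge t$, and treat minima likewise. Turn all inequalities into equations with bounded slack variables. Moving the quantifiers to the front and adding dummy variables gives the form (3). ∎
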